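# The Lovász Number Governs the Cost of Missing Edges in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models are often fit on a graph that omits some true dependencies. Omitting one edge is known to cost a constant in KL divergence, and omitting many edges need not cost more. We identify the property of the omitted edges that determines the unavoidable cost. Let $\vartheta$ be the Lovász number of the complement of the graph they form. For Gaussian models with partial correlations of magnitude at least $\kappa$ on these edges, the smallest possible divergence is $\frac12\log\frac{\kappa\vartheta}{1-\kappa}-\frac12+O_\kappa(\vartheta^{-1/3})$, uniformly over all graphs. The reverse divergence is $\Theta_\kappa(\vartheta)$. For Ising models, at any sufficiently small fixed edge strength, the smallest divergence is $\Theta(\log\vartheta)$. We assume no bound on degrees, condition numbers or temperature.

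## 1 Introduction

Fitting a graphical model usually takes two steps. A dependency graph is supplied by an expert or estimated from data, and the parameters are then fit on that graph. A superfluous edge can be repaired in the second step by giving it zero weight. A missing edge cannot, and it leaves an error that no amount of data removes.

Jog & Loh (2015) asked how large this error must be. For Gaussian models they proved that a missing edge forces a KL divergence of at least its conditional mutual information. They also gave examples in which the number of missing edges grows while the divergence stays bounded. Counting edges therefore cannot improve their bound. This leaves open which patterns of missing edges force a large error, and how large it is.

**Contributions** We answer both questions, for every pattern, in terms of one efficiently computable graph parameter. For Gaussian models we obtain the leading term and the additive constant of the optimal bound, as well as the order of the reverse divergence. We then show that the same parameter gives the optimal order for Ising models. That proof rests on a sensitivity bound for polynomials under an arbitrary Ising measure, in which the Lovász number replaces the number of independent variables.

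## 2 Related Work

**Model misspecification** The closest work is Jog & Loh (2015), whose bound does not grow with the set of missing edges. For Ising models, Santhanam & Wainwright (2012) bound a symmetrized divergence from below by the matching number of the differing edges. Their coefficient decays exponentially with the total coupling weight at a vertex. Our constructions show that growth with the matching number fails once this weight is unrestricted, even if each missing edge carries a constant amount of information.

**Structure learning** Misra et al. (2020) and Kelner et al. (2020) study Gaussian model selection under a lower bound on partial correlations and no condition number assumption. We measure edge strength in the same way. Wang et al. (2010) use rank-one perturbations of the identity on a clique to prove sample complexity lower bounds. Our Gaussian construction extends theirs to general graphs.

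**Orthonormal representations and sensitivity** The parameter we use is due to Lovász (1979); see Knuth (1994) for a survey. Our induction on polynomial degree follows an idea used to bound the average sensitivity of polynomial threshold functions under the uniform distribution (Diakonikolas et al., 2014; Harsha et al., 2014). We replace the independence used there by the orthogonality of conditional residuals across missing edges.

## 3 Problem setup

Let $F$ be a nonempty graph on a vertex set $V$, without isolated vertices. Its edges are the missing edges. We compare a true distribution $P$ with a fitted distribution $Q$. Both are on variables indexed by a finite set $U\supseteq V$, which may be arbitrarily large. Logarithms are natural.

For $\gamma>0$, we call $(P,Q)$ *admissible* if every edge $ij$ of $F$ satisfies
$$
I_P(X_i;X_j\mid X_{U\setminus\{i,j\}})\ge\gamma,
\qquad
I_Q(X_i;X_j\mid X_{U\setminus\{i,j\}})=0 .
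$$
All other pairs of variables are unrestricted. We consider two families.

- **Gaussian models.** Here $P$ and $Q$ have positive definite precision matrices $\Lambda$ and $\Omega$. Put $\kappa=\sqrt{1-e^{-2\gamma}}$ and $r=\kappa/(1-\kappa)$. Admissibility means that $|\Lambda_{ij}|\ge\kappa\sqrt{\Lambda_{ii}\Lambda_{jj}}$ and $\Omega_{ij}=0$ on the edges of $F$.
- **Ising models.** Here $P$ and $Q$ are positive distributions on $\{\pm1\}^U$ whose logarithms are polynomials of degree at most two. The condition on $Q$ means that its couplings vanish on the edges of $F$.

Let $S_G(F,\gamma)$ and $S_I(F,\gamma)$ be the infimum of $KL(P\|Q)$ over admissible Gaussian and Ising pairs, respectively. These are the best lower bounds that depend only on the missing edges and their strength. Define $S_G^{\rm rev}(F,\gamma)$ in the same way from $KL(Q\|P)$, the objective of variational inference. The bound of Jog & Loh reads $S_G(F,\gamma)\ge\gamma$.

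An *orthonormal representation* of a graph $H$ assigns a unit vector $v_i$ to each vertex, with $v_i\perp v_j$ on every edge. The Lovász number of the complement of $H$ is
$$
\bar\vartheta(H)=\min_{(v_i),\ \|u\|=1}\ \max_i\ \langle u,v_i\rangle^{-2},
$$
where the minimum runs over orthonormal representations and unit vectors $u$. It is the value of a semidefinite program and lies between the clique number and the chromatic number of $H$ (Lovász, 1979). We write $\vartheta=\bar\vartheta(F)$, so $\vartheta\ge2$.

## 4 Theoretical analysis

All proofs are in Appendix A.

**Bound on the Gaussian separation** For every $F$ and every $\gamma>0$,
$$
\frac12\log\Big(1+\frac{\gamma(\vartheta-1)}{e}\Big)\ \le\ S_G(F,\gamma)\ \le\ \frac12\log(1+r\vartheta). \tag{1}
$$
More precisely,
$$
S_G(F,\gamma)=\frac12\log(r\vartheta)-\frac12+O_\gamma(\vartheta^{-1/3}), \tag{2}
$$
where the implied constant depends only on $\gamma$. At the other extreme, $S_G(F,\gamma)=\gamma$ for every bipartite $F$.

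**Bound on the reverse Gaussian separation** For every $F$ and every $\gamma>0$,
$$
\frac{\gamma}{2}(\vartheta-1)\ \le\ S_G^{\rm rev}(F,\gamma)\ \le\ \frac r2\,\vartheta . \tag{3}
$$

**Bound on the Ising separation** There is an absolute constant $\gamma_0>0$ such that, for every $F$ and every $0<\gamma<\gamma_0$,
$$
\frac{\gamma^2}{96}\log\vartheta\ \le\ S_I(F,\gamma)\ \le\ \frac12\log(1+\vartheta). \tag{4}
$$
The lower bound holds for all $\gamma>0$, and it extends to true models with higher-order dependencies. If $(P,Q)$ is admissible, $Q$ is an Ising model, and $\log P$ has degree at most $d$ for some $d\ge2$, then
$$
KL(P\|Q)\ \ge\ \frac{\gamma^2}{24\cdot2^d}\log\vartheta . \tag{5}
$$

**Interpretation** At a fixed edge strength, a family of patterns can be omitted at bounded cost exactly when $\vartheta$ is bounded on it. To see why this parameter appears, consider the residuals $X_i-\mathbb E_Q[X_i\mid X_{-i}]$. They are orthogonal under $Q$ whenever $ij$ is missing, so after normalization they form an orthonormal representation of $F$.

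To restore the missing edges, $P$ must change the conditional law of an endpoint of each of them. The cheapest way to do this is to perturb $Q$ along one direction that is correlated with all these residuals. The Lovász number measures how well one direction can do so.

The bounds also turn a good density fit into information about structure. If a Gaussian fit has $KL(P\|Q)\le D$, then the edges of strength at least $\gamma$ that it misses form a graph with $\vartheta\le1+e(e^{2D}-1)/\gamma$.

## 5 Examples

Table 1 evaluates the Gaussian bounds for fixed $\gamma$ and $p=|V|$. The values of $\vartheta$ are from Lovász (1979), Alon (1994) and Juhász (1982).

*Table 1: The smallest cost of omitting the edges of $F$.*

| Missing edges $F$ | $\vartheta$ | $S_G(F,\gamma)$ |
|---|---|---|
| Star, perfect matching, complete bipartite graph | $2$ | $\gamma$ |
| Kneser graph $K(3k,k)$ | $3$ | $O(1)$ |
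| Alon's triangle-free graphs | $\Theta(p^{1/3})$ | $\frac16\log p+O(1)$ |
| $G(p,\frac12)$, with high probability | $\Theta(\sqrt p)$ | $\frac14\log p+O(1)$ |
| Complete graph | $p$ | $\frac12\log(rp)-\frac12+o(1)$ |

The table rules out the more familiar candidates. The first row has unbounded edge count and matching number at constant cost. The second has unbounded chromatic number (Lovász, 1978) at constant cost. The third has clique number two and unbounded cost. By (4), the same conclusions hold for Ising models.

## 6 Discussion and Future Work

**Discussion** Our bounds are optimal among those that use only the location and strength of the missing edges. The models that attain them can be dense and strongly coupled, and the Ising construction uses additional variables outside $V$. A particular sparse or weakly coupled model may pay much more for the same omissions.

**Future work** We determine the reverse and Ising separations only up to factors depending on $\gamma$, and their sharp constants remain open. We also do not know whether (5) holds when $Q$ has higher-order factors. Some restriction on the order of $P$ is necessary. For $P\propto\exp(\prod_i x_i)$ and uniform $Q$, the divergence and the conditional mutual information of every pair all equal the same constant.

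## A Proofs of the theoretical analysis

### A.1 Problem setup recap

The graph $F$ of missing edges has no isolated vertices, and $\vartheta=\bar\vartheta(F)\ge2$. A nonempty graph with no edges has $\bar\vartheta=1$, and we set $\bar\vartheta=0$ on the empty vertex set. The first lemma collects standard properties of the Lovász number, with proofs for completeness.

**Lemma 1** (Properties of $\bar\vartheta$). Let $(v_i)$ be an orthonormal representation of a graph $H$ in a finite-dimensional space.

(a) If $C\succeq0$ and $v_i^TCv_i\ge c>0$ for all $i$, then $\bar\vartheta(H)\le\operatorname{tr}(C)/c$.

(b) If $V_1,V_2$ partition the vertices, then $\bar\vartheta(H)\le\bar\vartheta(H[V_1])+\bar\vartheta(H[V_2])$.

(c) There is a probability vector $w$ with $\sum_iw_iv_iv_i^T\preceq I/\bar\vartheta(H)$.

(d) There is a symmetric matrix $A$ with unit diagonal and zeros on the edges of $H$ such that $A\succeq\mathbf 1\mathbf 1^T/\bar\vartheta(H)$.

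**Proof** (a) Under the Frobenius inner product, the matrices $v_i(C^{1/2}v_i)^T/\|C^{1/2}v_i\|$ form an orthonormal representation of $H$. Their squared inner products with the unit vector $C^{1/2}/\sqrt{\operatorname{tr}C}$ are $v_i^TCv_i/\operatorname{tr}C\ge c/\operatorname{tr}C$.

(b) Place optimal representations of the two parts in orthogonal subspaces. If their values are $t_1,t_2$ and their unit vectors are $u_1,u_2$, use $u=(\sqrt{t_1}u_1+\sqrt{t_2}u_2)/\sqrt{t_1+t_2}$.

(c) By the minimax theorem and (a),
$$
\min_w\lambda_{\max}\Big(\sum_iw_iv_iv_i^T\Big)=\max_{C\succeq0,\ \operatorname{tr}C=1}\ \min_i\ v_i^TCv_i\le1/\bar\vartheta(H).
$$

(d) Take an optimal representation $(v_i')$ with unit vector $u$ and value $t$. Put $y_i=v_i'/(\sqrt t\,\langle u,v_i'\rangle)$. Then $\|y_i\|\le1$ and $\langle u,y_i\rangle=t^{-1/2}$. Projecting onto $u$ shows that the Gram matrix of the $y_i$ dominates $\mathbf 1\mathbf 1^T/t$. Raising its diagonal entries to one gives $A$. ∎

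For an admissible Gaussian pair, define
$$
M=\Omega^{-1/2}\Lambda\,\Omega^{-1/2},\qquad v_i=\Omega^{1/2}e_i/\sqrt{\Omega_{ii}}\quad(i\in V).
$$
The $v_i$ form an orthonormal representation of $F$, and on every edge
$$
(v_i^TMv_j)^2\ge\kappa^2\,(v_i^TMv_i)(v_j^TMv_j). \tag{6}
$$
Let $\mu_k$ be the eigenvalues of $M$, and put
$$
\varphi(\mu)=\log\mu+1/\mu-1,\qquad\psi(\mu)=\mu-1-\log\mu .
$$
Both functions are nonnegative. The Gaussian divergence formula gives
$$
2KL(P\|Q)\ge\sum_k\varphi(\mu_k),\qquad 2KL(Q\|P)\ge\sum_k\psi(\mu_k), \tag{7}
$$
with equality when the means agree.

**Lemma 2** (Comparing the two divergences). For all $\mu>0$, we have $e^{\varphi(\mu)}\ge1+\psi(\mu)/e$.

**Proof** The claim is that $\mu e^{1/\mu}-\psi(\mu)-e\ge0$. This expression vanishes at $\mu=1$. Its derivative is $(1-1/\mu)(e^{1/\mu}-1)$, which has the sign of $\mu-1$. ∎

### A.2 Proof of the Gaussian upper bounds

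***Bound*** We have $S_G\le\frac12\varphi(1+r\vartheta)$ and $S_G^{\rm rev}\le\frac12\psi(1+r\vartheta)$. These imply the upper bounds in (1), (2) and (3). If $F$ is bipartite, then $S_G=\gamma$.

***Proof*** Take $U=V$, zero means, and the matrix $A$ from Lemma 1(d). For $0<\varepsilon<1$, let
$$
\Omega=(1-\varepsilon)A+\varepsilon I,\qquad\Lambda=\Omega+r\mathbf 1\mathbf 1^T .
$$
On an edge of $F$ we have $\Omega_{ij}=0$ and $\Lambda_{ij}/\sqrt{\Lambda_{ii}\Lambda_{jj}}=r/(1+r)=\kappa$. The pair is therefore admissible.

The only eigenvalue of $M$ different from one is $1+r\mathbf 1^T\Omega^{-1}\mathbf 1$. Since $\Omega\succeq(1-\varepsilon)\mathbf 1\mathbf 1^T/\vartheta$, it is at most $1+r\vartheta/(1-\varepsilon)$. Both $\varphi$ and $\psi$ increase on $[1,\infty)$, so letting $\varepsilon\to0$ proves the two bounds.

Now let $F$ be bipartite, and let $b_1,b_2$ be the indicator vectors of its sides. The orthogonal projector $\Pi$ onto $\{b_1,b_2\}^\perp$ has zero entries between the sides. For $\kappa<\rho<1$, set
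$$
\begin{aligned}
\Lambda&=b_1b_1^T+b_2b_2^T+\rho(b_1b_2^T+b_2b_1^T)+\varepsilon\Pi,\\
\Omega&=(1-\rho^2)(b_1b_1^T+b_2b_2^T)+\varepsilon\Pi .
\end{aligned}
$$
This pair is admissible for small $\varepsilon>0$. The eigenvalues of $M$ different from one are $1/(1\pm\rho)$, so $KL(P\|Q)=-\frac12\log(1-\rho^2)$. Letting $\rho\downarrow\kappa$ gives $S_G\le\gamma$. The bound of Jog & Loh gives equality. ∎

### A.3 Proof of the Gaussian lower bounds

***Bound*** Every admissible Gaussian pair satisfies
$$
\sum_k\psi(\mu_k)\ge\gamma(\vartheta-1),\qquad
\sum_k\varphi(\mu_k)\ge\log\Big(1+\frac{\gamma(\vartheta-1)}e\Big). \tag{8}
$$
By (7), these give the lower bounds in (3) and (1).

***Proof*** Let $C=\psi(M)\succeq0$ and fix an edge $ij$. Let $G$ be the $2\times2$ compression of $M$ in the orthonormal basis $v_i,v_j$. Let $y_1,y_2$ be orthonormal eigenvectors of $G$, viewed as vectors in the plane spanned by $v_i,v_j$.

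Since $\psi$ is convex, $y^T\psi(M)y\ge\psi(y^TMy)$ for every unit vector $y$. Hence
$$
\begin{aligned}
v_i^TCv_i+v_j^TCv_j&=y_1^TCy_1+y_2^TCy_2\\
&\ge\operatorname{tr}G-2-\log\det G\\
&=\psi(G_{11})+\psi(G_{22})-\log\Big(1-\frac{G_{12}^2}{G_{11}G_{22}}\Big)\ \ge\ 2\gamma,
\end{aligned}
$$
where the last step uses (6).

The vertices with $v_i^TCv_i<\gamma$ therefore span no edge. We apply Lemma 1(a) to the remaining vertices and then Lemma 1(b). This gives $\vartheta\le1+\operatorname{tr}(C)/\gamma$, which is the first inequality. The second follows from Lemma 2:
$$
\exp\Big(\sum_k\varphi(\mu_k)\Big)\ge\prod_k\Big(1+\frac{\psi(\mu_k)}e\Big)\ge1+\frac1e\sum_k\psi(\mu_k).\qquad∎
$$

### A.4 Proof of the sharp Gaussian constant

***Bound*** Every admissible Gaussian pair satisfies
$$
\sum_k\varphi(\mu_k)\ge\log(r\vartheta)-1-O_\gamma(\vartheta^{-1/3}).
$$
Together with A.2, this proves (2).

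***Proof*** We may assume that $\vartheta$ exceeds a constant depending on $\gamma$, since smaller values are absorbed by the error term. We may also assume that
$$
\sum_k\varphi(\mu_k)\le\log(1+r\vartheta), \tag{9}
$$
since the bound is immediate otherwise.

We first show that one eigenvalue dominates. Write $\psi_k=\psi(\mu_k)$ and $T=\sum_k\psi_k$, and order the eigenvalues so that $\psi_1$ is largest. By Lemma 2 and (9),
$$
1+r\vartheta\ \ge\ \prod_k(1+\psi_k/e)\ \ge\ e^{-2}\sum_{k<l}\psi_k\psi_l\ \ge\ \frac{T(T-\psi_1)}{2e^2}.
$$
We have $T\ge\gamma(\vartheta-1)$ by (8), and $\vartheta\ge2$. It follows that
$$
\sum_{k\ge2}\psi_k\le B:=2e^2(1+2r)/\gamma .
$$

For $\mu\le1$, we have $\varphi(\mu)-\psi(\mu)=2\log\mu+1/\mu-\mu\ge0$. If $\mu_1\le1$, this would give $\varphi(\mu_1)\ge\gamma(\vartheta-1)-B$, which contradicts (9) for large $\vartheta$. Thus $\tau:=\mu_1-1>0$.

For $k\ge2$, the inequality $\psi(\mu)\ge\mu/2-1$ gives $\mu_k\le2B+2$. We also have $\psi(\mu)\ge(\mu-1)^2/(2\max\{1,\mu\})$. With $u$ a unit eigenvector for $\mu_1$, we can therefore write
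$$
M=I+\tau uu^T+N,\qquad\operatorname{tr}(N^2)\le B':=4B(B+1).
$$

Next, put
$$
\delta=\vartheta^{-1/3},\qquad z_i=\tau\langle u,v_i\rangle^2,\qquad z_*=r-\delta\,\frac{1+\kappa}{1-\kappa}.
$$
For large $\vartheta$ we have $\delta<1/2$ and $z_*>0$. We partition $V$ into three sets.

- Let $V_1=\{i:\|Nv_i\|>\delta\}$. Lemma 1(a) with $C=N^2$ gives $\bar\vartheta(F[V_1])\le B'/\delta^2$.
- Let $V_2=\{i\notin V_1:z_i\ge z_*\}$. Lemma 1(a) with $C=\tau uu^T$ gives $\bar\vartheta(F[V_2])\le\tau/z_*$.
- Let $V_3$ contain the remaining vertices. We claim that it spans no edge.

To prove the claim, consider an edge $ij$ with both ends outside $V_1$. Then
$$
|v_i^TMv_j|\le\sqrt{z_iz_j}+\delta\le\sqrt{(z_i+\delta)(z_j+\delta)},\qquad v_i^TMv_i\ge z_i+1-\delta,
$$
and likewise for $j$. By (6), $\kappa^2\le q(z_i)q(z_j)$, where $q(z)=(z+\delta)/(z+1-\delta)$. The function $q$ is strictly increasing and $q(z_*)=\kappa$. So $z_i$ and $z_j$ cannot both be below $z_*$.

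Lemma 1(b) now gives $\vartheta\le B'\vartheta^{2/3}+\tau/z_*+1$. Hence $\tau\ge r\vartheta\,(1-O_\gamma(\vartheta^{-1/3}))$. The bound follows from $\sum_k\varphi(\mu_k)\ge\varphi(1+\tau)\ge\log\tau-1$. ∎

### A.5 Proof of the Ising lower bound

Let $Q$ be an Ising model whose couplings vanish on the edges of $F$. For a function $g$ on the cube, define
$$
D_ig=\tfrac12\big(g|_{x_i=1}-g|_{x_i=-1}\big).
$$
For $i\in V$, put
$$
m_i=\mathbb E_Q[x_i\mid x_{-i}],\qquad\nu_i=1-m_i^2,\qquad\xi_i=x_i-m_i .
$$
The function $m_i$ is the hyperbolic tangent of an affine function. It does not depend on $x_j$ when $ij$ is an edge of $F$. Conditioning on $x_{-i}$ gives
$$
\mathbb E_Q[\xi_ig]=\mathbb E_Q[\nu_iD_ig]. \tag{10}
$$

**Lemma 3** (Sensitivity under an Ising measure). There is a probability vector $w$ on $V$ with the following property. Let $f$ be any polynomial of degree at most $d$, where $d\ge1$, and let $h:\mathbb R\to[-1,1]$ be nondecreasing. Then $g=h\circ f$ satisfies
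$$
\mathcal I(g):=\sum_iw_i\,\mathbb E_Q\big[\nu_i|D_ig|\big]\le4\,\vartheta^{-2^{-d}} .
$$

**Proof** By (10), $\mathbb E_Q[\xi_i\xi_j]=0$ on every edge of $F$. Also $0<\mathbb E_Q\xi_i^2\le1$. The normalized residuals are thus an orthonormal representation of $F$ in $L^2(Q)$. Let $w$ be given by Lemma 1(c). For every $g$,
$$
\sum_iw_i\big(\mathbb E_Q[\xi_ig]\big)^2\le\mathbb E_Q[g^2]/\vartheta . \tag{11}
$$
Testing Lemma 1(c) on the $i$th normalized residual also gives $w_i\le1/\vartheta$.

Let $a_d$ be the supremum of $\mathcal I(h\circ f)$ over the functions in the statement. If $f$ is affine, then each $D_ig$ has a constant sign. By (10), (11) and the Cauchy–Schwarz inequality, $a_1\le\vartheta^{-1/2}$.

Now let $d\ge2$ and put $\sigma_i=\operatorname{sign}(D_if)$. This function does not depend on $x_i$, and it is a nondecreasing function of a polynomial of degree at most $d-1$. Since $h$ is nondecreasing, $|D_ig|=\sigma_iD_ig$. By (10),
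$$
\mathcal I(g)=\mathbb E_Q[gZ]\le\big(\mathbb E_QZ^2\big)^{1/2},\qquad Z=\sum_iw_i\xi_i\sigma_i .
$$
The diagonal terms of $\mathbb E_QZ^2$ sum to at most $\sum_iw_i^2\le1/\vartheta$. For $i\ne j$, we use (10) together with $|\xi_j|\le2$ and $|\sigma_j|\le1$:
$$
\mathbb E_Q[\xi_i\sigma_i\xi_j\sigma_j]
=\mathbb E_Q[\nu_i\sigma_iD_i(\xi_j\sigma_j)]
\le\mathbb E_Q\big[\nu_i\,(2|D_i\sigma_j|+|D_im_j|)\big].
$$
Each $m_j$ is a nondecreasing function of an affine function, so $\mathcal I(m_j)\le a_1$. Summing with weights $w_iw_j$ gives
$$
a_d^2\le\vartheta^{-1}+2a_{d-1}+a_1 .
$$
By induction, the right side is at most $10\,\vartheta^{-2^{-(d-1)}}$, which proves the lemma. ∎

***Bound*** If $(P,Q)$ is admissible and $\log P$ has degree at most $d$, where $d\ge2$, then (5) holds. The case $d=2$ is the lower bound in (4).

***Proof*** We first show that $Q$ misfits the conditional law at every vertex. Fix $i\in V$ and a neighbor $j$ in $F$. Write
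$$
\alpha=P(x_i=1\mid x_{-i}),\qquad\bar\alpha=P(x_i=1\mid x_{-\{i,j\}}),\qquad\beta=Q(x_i=1\mid x_{-i}),
$$
and let $\Delta_i=\mathbb E_P|\alpha-\beta|$. Let $\mathrm{kl}$ denote the binary divergence. Since $\beta$ does not depend on $x_j$, the chain rule gives
$$
KL(P\|Q)\ge\mathbb E_P\,\mathrm{kl}(\alpha\|\beta)=\mathbb E_P\,\mathrm{kl}(\alpha\|\bar\alpha)+\mathbb E_P\,\mathrm{kl}(\bar\alpha\|\beta)\ge\gamma . \tag{12}
$$
For the same reason, Jensen's inequality gives $\mathbb E_P|\bar\alpha-\beta|\le\Delta_i$. Thus $\mathbb E_P|\alpha-\bar\alpha|\le2\Delta_i$.

The binary entropy $H$ satisfies $|H(a)-H(b)|\le H(|a-b|)$ by concavity. It also satisfies
$$
H(x)\le x\log(e/x)\le2\sqrt x\qquad(0<x\le1). \tag{13}
$$
Therefore $\gamma\le\mathbb E_P[H(\bar\alpha)-H(\alpha)]\le2\sqrt{2\Delta_i}$. With $c=\gamma^2/16$, this says that $\Delta_i\ge2c$ for every $i\in V$. In particular, $c<1$.

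We next express the misfit as a sensitivity of the likelihood ratio $R=P/Q$. For fixed $x_{-i}$, let $q_\pm$ and $R_\pm$ be the values of $Q$ and $R$ at $x_i=\pm1$. Direct substitution gives
$$
\Delta_i=\sum_{x_{-i}}\frac{q_+q_-}{q_++q_-}\,|R_+-R_-|=\frac12\,\mathbb E_Q\big[\nu_i|D_iR|\big].
$$
For $K>0$, split $R=\min\{R,K\}+\max\{R-K,0\}$. Since $q_+q_-/(q_++q_-)\le\min\{q_+,q_-\}$, the second part contributes at most $\mathbb E_Q\max\{R-K,0\}\le P(R>K)$. Hence
$$
\Delta_i\le\frac K4\,\mathbb E_Q\big[\nu_i|D_ig|\big]+P(R>K),\qquad g=\frac{2\min\{R,K\}}K-1 .
$$

The function $g$ takes values in $[-1,1]$ and is nondecreasing in $\log R$, which has degree at most $d$. Averaging with the weights of Lemma 3 gives
$$
2c\le K\vartheta^{-2^{-d}}+P(R>K).
$$
Choose $K=c\,\vartheta^{2^{-d}}$. The event $E=\{R>K\}$ then has $P(E)\ge c$ and $Q(E)\le P(E)/K$. By data processing,
$$
KL(P\|Q)\ge P(E)\log K+P(E^c)\log P(E^c)\ge P(E)(\log K-1).
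$$
This implies $KL(P\|Q)\ge c(\log K-1)$ when $\log K\ge1$, and the same inequality is trivial otherwise. Using (13),
$$
KL(P\|Q)\ \ge\ c\,2^{-d}\log\vartheta-c\log(e/c)\ \ge\ c\,2^{-d}\log\vartheta-\gamma/2 .
$$
Adding half of (12) gives $\frac32KL(P\|Q)\ge c\,2^{-d}\log\vartheta$, which is (5). ∎

### A.6 Proof of the Ising upper bound

***Bound*** There is an absolute constant $\gamma_0>0$ such that $S_I(F,\gamma)\le\frac12\varphi(1+\vartheta)\le\frac12\log(1+\vartheta)$ for all $\gamma<\gamma_0$.

***Proof*** We simulate the Gaussian construction with spins. Take $A$ from Lemma 1(d) and factor $A-\mathbf 1\mathbf 1^T/\vartheta$ as a Gram matrix. Prepending the coordinate $\vartheta^{-1/2}$ gives vectors $v_i\in\mathbb R^k$ with Gram matrix $A$. Let $M=I+\vartheta e_1e_1^T$. Then $v_i^TMv_i=2$, and on every edge of $F$ we have $v_i^Tv_j=0$ and $v_i^TMv_j=1$.

In addition to the spins $(x_i)_{i\in V}$, introduce spins $z_{a,l}$ for $a\le k$ and $l\le n$. Define
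$$
Y=\sum_{i\in V}x_iv_i+n^{-1/4}\sum_{a,l}z_{a,l}e_a,\qquad
P_n\propto e^{-Y^TMY/2},\qquad Q_n\propto e^{-\|Y\|^2/2}.
$$
Both are Ising models, and the couplings of $Q_n$ vanish on the edges of $F$.

We keep $F$ fixed and let $n\to\infty$. For fixed $x$ and uniform $z$, the vector $Y$ lies on a translate of the lattice $2n^{-1/4}\mathbb Z^k$. By Stirling's formula, the numbers $\sqrt{\pi n/2}\,\Pr(\sum_lz_{a,l}=s)$ are uniformly bounded. They tend to one uniformly over $s=O(n^{1/4})$ of the parity of $n$.

Riemann summation and dominated convergence therefore give
$$
(2\pi\sqrt n)^{k/2}\,\mathbb E_z\big[g(Y)e^{-Y^TLY/2}\big]\longrightarrow\int g(y)e^{-y^TLy/2}\,dy
$$
for $L\in\{I,M\}$ and every continuous $g$ of polynomial growth. The limit does not depend on $x$.

It follows that, under $P_n$, the pair $(x,Y)$ converges to a uniform $x$ and an independent $N(0,M^{-1})$ vector, with convergence of second moments. The ratio of the partition function of $Q_n$ to that of $P_n$ tends to $\sqrt{\det M}$. Hence
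$$
KL(P_n\|Q_n)\longrightarrow\tfrac12\log\det M-\tfrac12\operatorname{tr}(I-M^{-1})=\tfrac12\varphi(1+\vartheta).
$$

It remains to check the strength of an edge $ij$. Given all other spins, the law of $(x_i,x_j)$ under $P_n$ is proportional to $\exp(-x_ix_j+b_ix_i+b_jx_j)$, where
$$
b_i=2x_i+x_j-v_i^TMY,\qquad b_j=x_i+2x_j-v_j^TMY .
$$
The terms in $x_i$ and $x_j$ cancel in these expressions, so $b_i$ and $b_j$ depend only on the other spins. The mutual information of this two-spin law is a bounded continuous function of $(b_i,b_j)$. It is strictly positive because the coupling is $-1$.

In the limit, $(x_i,x_j)$ is uniform, and $(v_i^TMY,v_j^TMY)$ is an independent centered Gaussian vector with variances $2$ and covariance $1$. This law is the same for every graph and every edge. The conditional mutual information of each edge thus converges to one absolute constant $\gamma_0>0$. For $\gamma<\gamma_0$, the pair $(P_n,Q_n)$ is admissible for all large $n$, which proves the bound. ∎
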